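# A Sharp Computational Threshold for Variable Screening in Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a single-index quantile model, one conditional quantile of the response is an unknown function $g$ of a linear combination of $s$ out of $p$ predictors, while the rest of the conditional distribution may depend on all of them. For Gaussian predictors, we determine link by link how many observations a computationally feasible screening procedure needs. For every smooth, piecewise monotone link the answer is $s^{k(g)}$, up to a factor $\log p$. Here $k(g)$ is a new integer, defined through quantile covariances, which we call the quantile exponent. Quantile partial correlations of order at most $k(g)$ detect the missing part of the index under arbitrary heteroscedasticity, and no lower order does. With $n\gtrsim s^{k(g)}\log p$ observations, a polynomial-time algorithm that knows neither the link nor the covariance matrix attains the rate $(s\log p/n)^{1/2}$ and selects the relevant variables. With $n\ll s^{k(g)}$, no statistical query algorithm of polynomial size screens substantially better than chance. Every positive integer occurs as an exponent, even among links that the Lasso handles when the errors are independent of the predictors.

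**KEYWORDS:** Heteroscedasticity; Quantile partial correlation; Screening; Single-index model; Statistical query

## 1. Introduction

When predictors far outnumber observations, an analysis usually begins by discarding most of them. Fan and Lv (2008) did this with marginal correlations. He, Wang, and Hong (2013) screened for a single conditional quantile, which allows the relevant variables to change from one quantile to another. Marginal measures can be misled by confounding, so Ma, Li, and Tsai (2017) screened sequentially with the quantile partial correlation (QPCOR) of Li, Li, and Tsai (2015).

The theory of Ma, Li, and Tsai (2017) is for linear models, and their Condition (C3) assumes that the relevant QPCORs stay away from zero. In their discussion they proposed single-index models as the next problem, and reported that their method still worked in simulations with an exponential link. We therefore consider

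$$
Y=g(Z)+\varepsilon,\qquad Z=\beta^TX,\qquad P(\varepsilon\le 0\mid X)=\tau, \tag{1}
$$

where $\operatorname{var}(Z)=1$ and $\mathcal M_*=\{j:\beta_j\ne0\}$ has at most $s$ elements. The distribution of $\varepsilon$ may depend on all of $X$. We ask for which links the partial correlations are necessarily informative, and whether any feasible method can succeed when they are not.

For fixed $p$, model (1) was studied by Chaudhuri, Doksum, and Samarov (1997), Kong and Xia (2012), and Ma and He (2016). In high dimension, Zhong et al. (2016) used linear quantile regression under a model in which $Y$ depends on $X$ only through $Z$. Zhang, Lian, and Yu (2020) proved oracle properties for a local minimizer of a nonconvex criterion. These results do not say when the index in (1) can be found in polynomial time.

That question has been answered when $Y$ is independent of $X$ given $Z$. Following work on the information exponent (Ben Arous, Gheissari, and Jagannath 2021), Damian et al. (2024) showed that the cost is governed by the *generative exponent* of the joint law of $(Z,Y)$. Chen et al. (2025) treated sparse indices, and Latourelle-Vigeant and Misiakiewicz (2026) treated several indices. Diakonikolas et al. (2025) allowed adversarial responses and obtained complexity $p^{O(m)}$, assuming that informative conditional moments of degree $m$ exist. Model (1) specifies one quantile curve rather than a joint law, so it has no generative exponent of its own. Which moments must be informative is the question to be settled.

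We settle it by means of an integer $k(g)$ that depends only on the link.

1. Order $k(g)$ is necessary and sufficient for QPCORs to be informative under all error laws (Theorem 1). Thus a condition of the type assumed by Ma, Li, and Tsai becomes a consequence of the model.
2. A polynomial-time procedure attains the rate of sparse linear regression once $n\gtrsim s^{k(g)}\log p$ (Theorem 2). To our knowledge this is new under (1) even for monotone links.
3. Statistical query algorithms need $n\gtrsim s^{k(g)}$ (Theorem 3), although exhaustive search needs only $n\gtrsim s\log p$.

The exponential link has exponent one. The link $z^3-cz$ has exponent one for $c\le0$ and exponent three for every $c>0$.

Several tools are borrowed. The duality between moment matching and sign-constrained polynomials, and the extraction of candidate directions from unfolded moment tensors, follow the work of Diakonikolas et al. (2022) on halfspaces with Massart noise. The query bound uses the method of Feldman et al. (2017) and Diakonikolas, Kane, and Stewart (2017), with the Hermite identity of Damian et al. (2024). Our refinement step is a quantile relative of the Isotron (Kalai and Sastry 2009; Dai et al. 2022), combined with the enlarged hard thresholding of Jain, Tewari, and Kar (2014).

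Section 2 defines the exponent, and Section 3 states the three theorems. The algorithms are given in Section 4, examples in Section 5, and limitations in Section 6. The Appendix contains all proofs.

## 2. Quantile Partial Correlation and the Quantile Exponent

Throughout, $X\sim N(0,\Sigma)$, $p\ge2$, and a *link* is a nonconstant continuous function on $\mathbb R$. Let $\psi_\tau(t)=\tau-I(t<0)$ and $\rho_\tau(t)=t\psi_\tau(t)$. Let $H_j$ be the Hermite polynomials, orthonormal under $N(0,1)$.

*Quantile partial correlation of order $j$.* The numerator of QPCOR pairs $\psi_\tau$ of a quantile residual with a least squares residual of a predictor. Since our link is unknown, we condition on a working index $w^TX$, replace the linear quantile fit by free cut points, and allow products of residuals.

Let $R=X-E(X\mid w^TX)$ and $\Gamma=\operatorname{cov}(R)$. The Wick product $W_j(R)$ is the symmetric tensor defined by

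$$
\langle W_j(R),d^{\otimes j}\rangle=(d^T\Gamma d)^{j/2}H_j\{d^TR/(d^T\Gamma d)^{1/2}\},\qquad d\in\mathbb R^p .
$$

For example, $W_1(R)=R$ and $W_2(R)=(RR^T-\Gamma)/\sqrt2$. The unnormalized QPCORs of order $j$ are the entries of

$$
T_j(w;a,y)=E\{I(w^TX\le a)\,\psi_\tau(Y-y)\,W_j(R)\}.
$$

Let $U$ be $w^TX$ standardized, and suppose that $r=\operatorname{corr}(U,Z)$ satisfies $|r|<1$. Then $Z=rU+(1-r^2)^{1/2}V$, where $V\sim N(0,1)$ is independent of $U$. For every multiple $x$ of $w$,

$$
\langle T_j(w;a,y),(\beta-x)^{\otimes j}\rangle=-(1-r^2)^{j/2}E\{I(w^TX\le a,\ Y<y)H_j(V)\}. \tag{2}
$$

These quantities vanish for all $a$, $y$ and $j\le D$ if and only if

$$
E\{H_j(V)\mid U,Y\}=0,\qquad j=1,\dots,D. \tag{3}
$$

When (3) holds, we say that the index is *concealed to order $D$*.

*Quantile exponent.* Let $\mathcal N_D$ be the set of probability laws on $\mathbb R$ whose first $D$ moments equal those of $N(0,1)$.

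**Definition 1.** A *certificate of order $D$* for $g$ is a nonconstant polynomial $P$ of degree at most $D$ such that

$$
\operatorname{cov}_{Z\sim\nu}\{P(Z),\,I(g(Z)>y)\}\ge0\quad\text{for all }y\in\mathbb R\text{ and }\nu\in\mathcal N_D. \tag{4}
$$

The *quantile exponent* $k(g)$ is the least order of a certificate, and is infinite if there is none.

The left side of (4) is a quantile covariance between $g(Z)$ and $P(Z)$. The definition involves neither $\tau$ nor the error law. A certificate of order $D$ is also one of every higher order, and we always center it to have mean zero under $N(0,1)$.

It suffices to check (4) for finitely supported $\nu$. This follows from the theorem of Richter (1957): the means of finitely many integrable functions under any probability law are reproduced by a finitely supported law.

## 3. Theoretical Properties

A link has a *monotone tail* if it is monotone and nonconstant on some half-line. Every link with finitely many monotone pieces has one. We use the following conditions.

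**(C1)** Given $X=x$, the error has a density $f(t\mid x)$ with $f\le1/\kappa$, $f(0\mid x)\ge\kappa$, and $|f(t\mid x)-f(t'\mid x)|\le|t-t'|/\kappa$, for some $\kappa\in(0,1)$. Also, $P(|\varepsilon|>t)\le\bar F(t)$ for a fixed function $\bar F$ tending to zero.

**(C2)** The eigenvalues of $\Sigma$ lie in $[1/M,M]$.

**(C3)** The link belongs to a set $\mathcal G$ of continuously differentiable links. This set is closed under $g\mapsto g(-\,\cdot)$ and is compact under locally uniform convergence of $(g,g')$. Each member has a monotone tail and quantile exponent at most $k<\infty$.

Condition (C1) is a uniform version of the density condition of Ma, Li, and Tsai (2017). It requires no moments, and no sparsity or smoothness of $f$ in $x$. Condition (C3) lets the link be unknown. For instance, $\mathcal G$ may be a closed set of monotone links with locally bounded $C^{1,1}$ norms and $|g(1)-g(-1)|$ bounded below.

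Constants $c$ and $C$ may depend on $\tau,\kappa,\bar F,M,\mathcal G,k$ and the failure probability $\delta$, but never on $n,p,s$.

**Theorem 1.** Let $g$ be a link, $\tau\in(0,1)$ and $D\ge1$.

(a) If $D<k(g)$, there is an error law satisfying (1) and (C1), for some $\kappa$ and $\bar F$, that depends on $X$ only through $Z$ and gives $E\{H_j(Z)\mid Y\}=0$ for $j=1,\dots,D$. In particular, the index is concealed to order $D$ whenever $r=0$.

(b) If $D\ge k(g)$ and $g$ has a monotone tail, then (3) fails for every $|r|<1$ and every error law satisfying (1) and (C1).

**Remark 1.** The generative exponent of Damian et al. (2024) is the least $j$ with $E\{H_j(Z)\mid Y\}\ne0$. Hence $k(g)$ is the largest generative exponent among all laws satisfying (C1) whose $\tau$th quantile curve is $g$. Part (b) says more: errors that depend on the other $p-1$ directions cannot raise the exponent.

**Theorem 2.** Assume (C1)–(C3) and let $\delta\in(0,1)$. There are constants $C_1,C_2$ and tuning constants for which the following holds. If $n\ge C_1s^k\log p$, then with probability at least $1-\delta$, Algorithms 1–3 return a unit vector $\hat\beta$ with

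$$
\min_{\pm}\big\|\hat\beta\pm\beta/\|\beta\|\big\|\le\gamma_n:=C_2(s\log p/n)^{1/2}.
$$

On this event, $\widehat{\mathcal M}=\{j:|\hat\beta_j|>\gamma_n\}$ is contained in $\mathcal M_*$ and includes every $j$ with $|\beta_j|/\|\beta\|>2\gamma_n$. The running time is polynomial in $n$ and $p^k$.

If Algorithm 1 is replaced by exhaustive search, the same statistical conclusions hold for $n\ge C_1s\log p$.

For the converse we use the statistical query model (Kearns 1998; Feldman et al. 2017). A *query algorithm with sample size $n$* adaptively submits functions $\phi(X,Y)\in[0,1]$. For each one, an oracle returns a number within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu=E\phi$. This is the standard abstraction of methods built from sample averages, such as correlation screening and gradient descent.

**Theorem 3.** Let $g$ be any link and let $k\le k(g)$ be a positive integer. There is an error law satisfying (1) and (C1), with constants free of $s$ and $p$, that has the following property.

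For every $A>0$ there is $c>0$ such that, if $\Sigma=I$, $p\ge s^3$ and $1\le n\le cs^k$, then for some prior on $\beta$ and some valid oracle, every algorithm making at most $p^A$ queries satisfies

$$
E\,\frac{|\widehat{\mathcal M}\cap\mathcal M_*|}{s}\le\frac{2d+1}{p},\qquad E(\hat\beta^T\beta)^2\le\frac3p .
$$

Here $\widehat{\mathcal M}$ is any output set of size at most $d$, and $\hat\beta$ is any output unit vector. Under the prior, $\beta$ has exactly $s$ nonzero entries, each of magnitude at least $1/(2\sqrt s)$. The algorithm may know $g$ and the error law.

**Remark 2.** Theorems 2 and 3 place the threshold for estimating the index at $s^{k(g)}$, up to $\log p$. If $k(g)\ge2$ and the nonzero coefficients have order $s^{-1/2}$, the same threshold separates exact selection from screening at the level of chance.

**Remark 3.** For a link without a monotone tail, let $k^+(g)$ be the least $D$ for which the conclusion of Theorem 1(b) holds. Theorem 2 remains true with $k^+$ in place of the quantile exponent, since its proof uses the tail only through that conclusion. The proof of Theorem 3 applies with $k^+$ to the part $v$ of $\beta=re_1+(1-r^2)^{1/2}v$, on conditioning on $(X_1,Y)$ in place of $Y$. Thus the tail is needed only to identify the exponent with Definition 1.

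## 4. Screening and Selection

Each algorithm receives a third of the sample, and every batch consists of unused observations. The sparsity bound $s$ is an input. We write $[x]_m$ for $x$ with all but its $m$ largest entries in absolute value set to zero. The tuning constants are fixed in the Appendix.

### 4.1. Screening Algorithm

Predictors that affect only the shape of the error can have the largest QPCORs. We therefore keep a bounded number of competing directions. The tuning quantities are a finite set $\mathcal Z\subset\mathbb R^2$, a step size $\eta$, and a threshold $\lambda\asymp s^{-k/2}$. Put $q=\lceil4M^k/\eta^2\rceil$ and $s_t=(1+q)^ts$.

**Algorithm 1 (Screening).** Set $\mathcal L_0=\{0\}$. Carry out Steps 1 and 2 for $t=0,\dots,q-1$, with a new batch each time.

*Step 1.* For each $x\in\mathcal L_t$, let $w=x/\|x\|$, or $w=e_1$ if $x=0$. For $j\le k$ and $(a,y)\in\mathcal Z$, estimate the entries of $T_j(w;a,y)$ by substituting median-of-means estimates of the moments involved. Set to zero the estimates of magnitude at most $2\lambda$.

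*Step 2.* Unfold each thresholded tensor into a $p\times p^{j-1}$ matrix. For each of its $\min(q,p)$ leading left singular vectors $u$, put both $x\pm\eta[u]_{qs_t}$ into $\mathcal L_{t+1}$.

*Step 3.* Return the list $\mathcal L$ of all vectors $w$ formed in Step 1.

### 4.2. Selection and Refinement

By compactness there are $\alpha,\omega,B>0$ such that each $h\in\mathcal G$ has $|h'|\ge2\alpha$ on some interval $[a-3\omega,a+3\omega]\subset[-B,B]$. Let $\mathcal G_0$ be a finite subset of $\mathcal G$.

**Algorithm 2 (Selection).**

*Step 1.* On a new batch, rescale each $w\in\mathcal L$ so that $w^TX$ has sample second moment one.

*Step 2.* On another batch, choose $(w_0,h)\in\mathcal L\times\mathcal G_0$ to minimize the sample mean of $\rho_\tau\{\arctan Y-\arctan h(w^TX)\}$.

*Step 3.* Choose $a$ for $h$ as above, and let $\mathcal I=[a-\omega,a+\omega]$.

**Algorithm 3 (Refinement).** Let $b_t=\theta^tb_0$. For $t=0,\dots,t_1-1$, take two new batches of size $N_t$ and carry out the following steps.

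*Step 1.* Divide $\mathcal I$ into $\lceil2\omega/(c_*b_t)\rceil$ equal bins. If $N_J$ observations of the first batch have $w_t^TX$ in bin $J$, let $\hat q_J$ be the $\lceil\tau N_J\rceil$th smallest of their responses, or zero if $N_J=0$.

*Step 2.* On the second batch compute

$$
\hat v=\frac1{N_t}\sum_i\sum_JI(w_t^TX_i\in J)\,\psi_\tau(Y_i-\hat q_J)X_i,\qquad w_{t+1}=\big[w_t+\eta_*\operatorname{sign}\{h'(a)\}\hat v\big]_m .
$$

The output is $\hat\beta=w_{t_1}/\|w_{t_1}\|$.

## 5. Examples

The following rules determine the exponent in many cases.

**Proposition 1.** Let $g$ be a link.

(i) $k(g)=1$ if and only if $g(z)\le g(z')$ for all $z<0<z'$, or $g(z)\ge g(z')$ for all such $z,z'$.

(ii) If $g-y$ changes sign at most $D$ times for every $y$, then $k(g)\le D$.

(iii) If $Eg^2(Z)<\infty$ and $E\{g(Z)H_j(Z)\}=0$ for $j=1,\dots,D$, then $k(g)>D$.

(iv) The set $\{g:k(g)>D\}$ is open under locally uniform convergence.

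**Example 1.** Every monotone link has exponent one. This includes the exponential link mentioned by Ma, Li, and Tsai (2017).

**Example 2.** By (i) and (ii), $(z-a)^2$ has exponent two for every $a$.

**Example 3.** Let $g(z)=z^3-cz$ with $c>0$. By (ii), $k(g)\le3$. Suppose that $P=\theta_1z+\theta_2(z^2-1)$ is a certificate of order two.

For large $|t|$ we have $\{g>g(t)\}=(t,\infty)$. Under $N(0,1)$, with density $\varphi$, the covariance in (4) is then $\varphi(t)(\theta_1+\theta_2t)$. Hence $\theta_2=0$ and $\theta_1>0$.

Now fix $0<a<\min(1,\sqrt c)$. Give mass $(1-\epsilon)/2$ to each of $\pm a$ and mass $\epsilon/2$ to each of $\pm b$, where $b\asymp\epsilon^{-1/2}$ makes the variance one. For small $\epsilon$, this law gives $E\{ZI(g(Z)>0)\}=\{\epsilon b-(1-\epsilon)a\}/2<0$. This contradicts (4), so $k(g)=3$.

**Example 4.** By (ii) and (iii), $k(H_j)=j$. By (ii) and (iv), the same holds for all nearby polynomials of degree $j$, including $H_j(z)+tz$ for small $t$.

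Table 1 compares these values with those for independent normal errors. Each listed link has $E\{Zg(Z)\}\ne0$, so with independent errors the Lasso already estimates the direction from order $s\log p$ observations (Plan and Vershynin 2016).

**Table 1.** The power of $s$ in the required sample size.

| Link | Independent errors | Model (1) |
|---|---|---|
| $e^z$ | 1 | 1 |
| $(z-a)^2$, $a\ne0$ | 1 | 2 |
| $z^3-cz$, $c>0$, $c\ne3$ | 1 | 3 |
| $H_j(z)+tz$, small $t\ne0$ | 1 | $j$ |

## 6. Discussion

Quantile regression is attractive because it leaves the rest of the conditional distribution unrestricted. In a single-index model, that freedom does not change the statistical rate. It does have a computational cost, which $k(g)$ measures exactly. For monotone links the cost is at most a constant factor.

The results have three limitations. First, the constants come from compactness and may be very large, so the algorithms establish the threshold but are not offered as practical procedures. Second, the predictors are Gaussian with bounded eigenvalues, which excludes the exchangeable designs in the simulations of Ma, Li, and Tsai (2017). Third, Theorem 3 concerns query algorithms rather than all polynomial-time algorithms.

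Two questions remain open. When $k(g)=1$ and the coefficients have order $s^{-1/2}$, Theorem 2 gives estimation at $n\asymp s\log p$ but exact selection only at $n\asymp s^2\log p$. It would also be useful to find the analog of Definition 1 for several indices.

## Appendix

We begin with six lemmas. Theorem 1 uses only Lemmas A.1 and A.2. Lemma A.3 rests on Theorem 1, and Lemmas A.4–A.6 treat the three algorithms.

Under (C1), $f(t\mid x)\ge\kappa/2$ for $|t|\le\kappa^2/2$. Hence $\mu=E\{\psi_\tau(Y-y)\mid X\}$ has the sign of $g(Z)-y$, and

$$
c\min\{|g(Z)-y|,1\}\le|\mu|\le C\min\{|g(Z)-y|,1\}. \tag{A.1}
$$

By averaging, the quantile restriction, (C1) and (A.1) also hold conditionally on $(U,V)$, or on $Z$ alone.

**Lemma A.1.** Let $P$ be a certificate of order $D$. Suppose that $\nu\in\mathcal N_D$ dominates a positive multiple of Lebesgue measure on a bounded open set $O$ that meets both $\{g>y\}$ and $\{g<y\}$. Then $E_\nu\{PI(g>y)\}>0$.

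*Proof.* Let $h$ be the residual of $PI(g>y)$ after projection in $L^2(O,dz)$ onto the polynomials of degree at most $D$, and set $h=0$ off $O$. It is bounded. Also $\int h^2>0$, because no polynomial vanishes on one open set and equals $P$ on another. For small $t>0$, the measure $\nu-t\,h\,dz$ belongs to $\mathcal N_D$. Applying (4) to it gives $E_\nu\{PI(g>y)\}\ge t\int h^2$. □

Write $\mathbf H=(H_1,\dots,H_D)^T$. Call a bounded function $a$ *balanced* if $E\{a(Z)\mathbf H(Z)\}=0$.

**Lemma A.2.** There are $L_0$ and $C$, depending only on $D$, with the following property. Every bounded $a\ge0$ has a *completion* $a+a^*$ that is balanced, where $a^*$ is supported in $[-L_0,L_0]$ and $0\le a^*\le CE\{a(Z)\|\mathbf H(Z)\|\}$.

*Proof.* The vectors $E(a^*\mathbf H)$, for bounded and compactly supported $a^*\ge0$, form a convex cone. If this cone were not $\mathbb R^D$, it would lie in a half-space. Some nonzero polynomial $\theta^T\mathbf H$, which has mean zero, would then be nonnegative everywhere. This is impossible.

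Fix such functions for the $2D$ signed coordinate vectors. Combine them with nonnegative coefficients to obtain $-E(a\mathbf H)$. □

**Lemma A.3.** For each $r_0<1$ there are $c_0\in(0,1)$ and a finite set $\mathcal Z$ such that, under (C1) and (C3), for all $|r|\le r_0$ and $\sigma^2\in[1/M,M]$,

$$
\max_{j\le k,\ (a,y)\in\mathcal Z}|E\{I(\sigma U\le a,\ Y<y)H_j(V)\}|\ge c_0 .
$$

*Proof.* Suppose not. Take $c_0=1/l$, and let $\mathcal Z$ consist of the first $l$ points in an enumeration of $\mathbb Q^2$. This gives counterexamples $(g_l,r_l,\sigma_l,f_l)$, where $f_l(t\mid u,v)$ is the error density given $(U,V)$.

Pass to a subsequence along which $(g_l,r_l,\sigma_l)\to(g,r,\sigma)$ and, for every rational $t$, $f_l(t\mid\cdot)$ converges weakly in $L^2\{N(0,I_2)\}$. The density inequalities of (C1) pass to weak limits. The limit $f$ therefore extends to a Lipschitz function of $t$, and weak convergence holds for all $t$.

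By dominated convergence, the probabilities of events $\{(U,V)\in A,\ \varepsilon\in J\}$ converge for bounded intervals $J$. The bound $\bar F$ extends this to all intervals. Hence $f$ is a conditional probability density with $\tau$th quantile zero that satisfies (C1), and $(\sigma_lU,V,Y_l)$ converges in law to the corresponding $(\sigma U,V,Y)$.

The laws of $U$ and $Y$ are continuous, and $H_j(V)$ is uniformly integrable. The displayed expectations therefore vanish in the limit for every rational $(a,y)$. This is (3) with $D=k$, which contradicts Theorem 1(b). □

**Lemma A.4.** Given $r_0<1$, Algorithm 1 can be tuned so that, if $n\ge Cs^k\log p$, then with probability at least $1-\delta/3$ some $w\in\mathcal L$ has $|\operatorname{corr}(w^TX,Z)|>r_0$. The list has at most $C$ members, each with at most $Cs$ nonzero entries.

*Proof.* Take $c_0$ and $\mathcal Z$ from Lemma A.3, and put

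$$
c_1=c_0(1-r_0^2)^{k/2},\qquad\eta=\frac{c_1}{16M^k},\qquad\lambda=\frac{c_1}{6(Ms_q)^{k/2}} .
$$

The bounds on size and sparsity hold by construction.

Each entry of $T=T_j(w;a,y)$ is a fixed polynomial in $1/E(w^TX)^2$ and in means of monomials in $(X,w^TX)$, possibly multiplied by $I(w^TX\le a)\psi_\tau(Y-y)$. There are at most $Cp^{k+1}$ such means, and the variables involved have bounded second moments. Median-of-means with $C\log p$ groups estimates all of them within $C(\log p/n)^{1/2}$, with probability as close to one as we wish. Each level uses a new batch, so with probability at least $1-\delta/3$ all entries at all levels have error at most $\lambda$. On this event the thresholded tensor satisfies $|\tilde T-T|\le3\lambda$ and $|\tilde T|\le2|T|$ entrywise.

For a symmetric tensor $S$, Hermite orthogonality gives $E\langle W_j(R),S\rangle^2=\langle S,\Gamma^{\otimes j}S\rangle\le M^j\|S\|_F^2$. Taking $S=T$ and using the Cauchy–Schwarz inequality yields $\|T\|_F^2\le M^k$. Hence $\|\tilde T\|_F^2\le4M^k$.

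Suppose that every listed vector has $|r|\le r_0$. Let $x\in\mathcal L_t$, with $t<q$, be such that $d=\beta-x$ has $\|d\|^2\le M$. This holds for $x=0$. Since $d$ has at most $s_t$ nonzero entries, $\|d\|_1\le(Ms_t)^{1/2}$. By (2) and Lemma A.3, one of the tensors formed at $x$ has

$$
|\langle\tilde T,d^{\otimes j}\rangle|\ge c_1-3\lambda\|d\|_1^j\ge c_1/2 .
$$

The singular values $\sigma_i$ and left singular vectors $u_i$ of its unfolding therefore satisfy

$$
\sum_i\sigma_i^2(u_i^Td)^2\ge c_1^2/(4M^k)=64M^k\eta^2 .
$$

If $|u_i^Td|<2\eta$ whenever $\sigma_i\ge\eta$, the sum would be at most $M\eta^2+16M^k\eta^2$. So some $u=u_i$ has $\sigma_i\ge\eta$ and $|u^Td|\ge2\eta$. At most $q$ singular values are as large as $\eta$, so Step 2 uses this vector.

Truncating $u$ changes $u^Td$ by at most $(qs_t)^{-1/2}\|d\|_1\le\eta$. One of the two vectors $x'=x\pm\eta[u]_{qs_t}$ therefore satisfies $\|\beta-x'\|^2\le\|d\|^2-\eta^2$. After $q$ such steps the squared distance would be negative, a contradiction. □

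**Lemma A.5.** For each $\xi>0$ there are $r_0<1$, a finite $\mathcal G_0\subset\mathcal G$ and $C$ with the following property. Suppose that some $w\in\mathcal L$ has $|\operatorname{corr}(w^TX,Z)|>r_0$, and that $n\ge C\log(2|\mathcal L|)$. Then with probability at least $1-\delta/3$, after possibly replacing $(g,\beta)$ by $(g(-\,\cdot),-\beta)$, Algorithm 2 gives

$$
\|w_0-\beta\|\le\xi,\qquad\sup_{|z|\le B}|h'(z)-g'(z)|\le\xi .
$$

*Proof.* Given $X$, the expected loss of $(w,h)$ exceeds that of $(\beta,g)$ by

$$
\int_{g(Z)}^{h(w^TX)}\frac{P(Y\le t\mid X)-\tau}{1+t^2}\,dt .
$$

Let $\Psi(y,y')=|\int_y^{y'}\min(|t-y|,1)(1+t^2)^{-1}dt|$ and $\sigma^2=w^T\Sigma w$. By (A.1), the excess risk lies between constant multiples of

$$
\Phi(g,h,r,\sigma)=E\,\Psi\big[g\{rU+(1-r^2)^{1/2}V\},\,h(\sigma U)\big].
$$

This function is continuous on the compact set $\mathcal G^2\times[-1,1]\times[1/2,2]$. Since links are continuous and nonconstant, $\Phi(g,h,r,1)=0$ exactly when $r=\pm1$ and $h=g(\pm\,\cdot)$. Moreover, $\|w\mp\beta\|^2\le M(\sigma^2+1\mp2r\sigma)$. By compactness there is $\epsilon>0$ such that excess risk at most $3\epsilon$ and $|\sigma-1|\le\epsilon$ together imply the conclusion.

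By uniform continuity, choose $r_0$, $\mathcal G_0$ and $\epsilon'\le\min(\epsilon,1/2)$ so that, whenever $|r|>r_0$ and $|\sigma-1|\le\epsilon'$, some $h\in\mathcal G_0$ has excess risk at most $\epsilon$.

With the stated probability, chi-squared tail bounds give $|\sigma-1|\le\epsilon'$ for all rescaled candidates, and Hoeffding's inequality puts all empirical risks within $\epsilon$ of their means. The minimizer then has excess risk at most $3\epsilon$. □

**Lemma A.6.** Suppose that $\operatorname{sign}\{h'(a)\}g'\ge\alpha$ on $[a-3\omega,a+3\omega]$. There are positive constants $b_*,c_*,\eta_*,C_*$ and $\theta<1$, not depending on $m$, with the following property.

Let $m\ge C_*s$. Let $w$ have at most $m$ nonzero entries, with $\|w-\beta\|\le b_*$ and $\operatorname{dist}(w,\mathbb R\beta)\le b\le b_*$. Then one pass of Algorithm 3, with $b_t=b$ and batch size $N$, gives $w'$ with

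$$
\operatorname{dist}(w',\mathbb R\beta)\le\theta b,\qquad\|w'-w\|\le2b,
$$

except with probability at most $C\{m\log p/(Nb^2)\}^{1/2}$.

*Proof.* We treat $g'\ge\alpha$; the other case only changes a sign. We may assume $Nb^2\ge1$.

Let $\ell\beta$ be the Euclidean projection of $w$ on $\mathbb R\beta$. In this proof write $e=\ell\beta-w$, $U=w^TX$, $\Delta=e^TX$ and $G(u)=g(u/\ell)$, so that $g(Z)=G(U+\Delta)$. For small $b_*$, we have $\alpha/2\le G'\le C$ on $[a-2\omega,a+2\omega]$, and the density of $U$ is bounded above and below on $\mathcal I$.

Given $U=u\in\mathcal I$, the variable $\Delta$ is normal, with mean and standard deviation at most $Cb$ in magnitude. Since $|e^Tw|=\|e\|^2$,

$$
\operatorname{var}(\Delta\mid U)\ge M^{-1}\operatorname{dist}^2(e,\mathbb Rw)\ge\|e\|^2/(2M). \tag{A.2}
$$

*Population step.* In this step constants do not depend on $c_*\le1$. Let $u_J$ be the left endpoint of bin $J$, let $\pi_J=P(U\in J)$, and let $E_J$ denote expectation given $U\in J$. Let $F_J$, $f_J$ and $q_J$ be the distribution function, density and $\tau$th quantile of $Y$ given $U\in J$.

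We have $E_J\min\{|g(Z)-G(u_J)|,1\}\le Cb$. By (C1), it follows that $|F_J\{G(u_J)\}-\tau|\le Cb$ and $f_J\{G(u_J)\}\ge\kappa-Cb$. Since $f_J$ is Lipschitz, $f_J\ge\kappa/2$ on a fixed neighborhood of $q_J$, and $q_J=G(z_J)$ with $|z_J-u_J|\le Cb$.

Put $\mu=E\{\psi_\tau(Y-q_J)\mid X\}$ and $S=U+\Delta-z_J$. On $\{|\Delta|\le\omega\}$, (A.1) gives $\mu S\ge cS^2$ and $|\mu|\le C|S|$. The complement has conditional probability at most $Ce^{-c/b^2}$. With (A.2), this yields

$$
E_J\mu^2\le Cb^2,\qquad E_J(\mu S)\ge c\|e\|^2-Cb^3 .
$$

Because $E_J\mu=0$, we have $E_J(\mu\Delta)=E_J(\mu S)-E_J\{\mu(U-u_J)\}$. The last term has magnitude at most $Cc_*b^2$. Hence $v=\sum_J\pi_JE_J(\mu X)$ satisfies

$$
v^Te\ge c_2\|e\|^2-C(b+c_*)b^2,\qquad\|v\|\le Cb .
$$

Choose $\eta_*$ small, and then $b_*$ and $c_*$ small. Expanding $\|e-\eta_*v\|^2$ gives

$$
\|w+\eta_*v-\ell\beta\|\le\theta_0b,\qquad\theta_0=(1-c_2\eta_*)^{1/2}<1. \tag{A.3}
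$$

*Estimated quantiles.* The map $V_J(y)=E_J\{\psi_\tau(Y-y)X\}$ is bounded in Euclidean norm and has a bounded Lipschitz derivative. This follows from (C1) and from $E_J(d^TX)^2\le C$ for unit vectors $d$. With $A_J=V_J'(q_J)/f_J(q_J)$, we obtain for all $y$

$$
\|V_J(y)-V_J(q_J)-A_J\{F_J(y)-\tau\}\|\le C\{F_J(y)-\tau\}^2 .
$$

Near $q_J$ this is Taylor's theorem. Elsewhere $|F_J(y)-\tau|$ is bounded below and the left side is bounded.

Given the bin counts, the variables $F_J(\hat q_J)$ for nonempty bins are independent uniform order statistics. Their bias about $\tau$ is at most $1/N_J$, and their mean squared error is at most $2/N_J$. By Chebyshev's inequality, $N_J\ge N\pi_J/2$ for all $J$, except with probability $C/(Nb^2)$. Given such counts, $\tilde v=\sum_J\pi_JV_J(\hat q_J)$ satisfies

$$
E\|\tilde v-v\|\le C\Big(\sum_J\frac{\pi_J^2}{N_J}\Big)^{1/2}+C\sum_J\frac{\pi_J}{N_J}\le\frac C{\sqrt N}+\frac C{Nb}\le\frac{C}{\sqrt N}.
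$$

*Second batch.* Given the first batch, $\hat v$ is an average of independent vectors with mean $\tilde v$, whose projections on unit vectors are uniformly sub-Gaussian. The unit vectors with at most $3m$ nonzero entries have a $1/2$-net, formed support by support, of size at most $(5p)^{3m}$. Hence

$$
E\max_{|\mathcal S|\le3m}\|(\hat v-\tilde v)_{\mathcal S}\|\le C(m\log p/N)^{1/2}.
$$

By Markov's inequality, for any fixed $\epsilon>0$ we have $\|(\hat v-v)_{\mathcal S}\|\le\epsilon b$ for all such $\mathcal S$, except with the stated probability.

*Thresholding.* Let $x$ be $w+\eta_*\hat v$ restricted to the union of the supports of $w'$, $w$ and $\beta$. By (A.3), $\|x-\ell\beta\|\le(\theta_0+\eta_*\epsilon)b$.

If thresholding removes an entry of $x$ in $\mathcal M_*$, it retains at least $m-s$ entries outside $\mathcal M_*$ that are at least as large. The entries removed from $\mathcal M_*$ therefore have squared norm at most $s\|x-\ell\beta\|^2/(m-s)$. Thus

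$$
\|w'-\ell\beta\|\le\big[1+\{s/(m-s)\}^{1/2}\big](\theta_0+\eta_*\epsilon)b\le\theta b,
$$

where $\theta=(1+\theta_0)/2$, provided that $C_*$ is large and $\epsilon$ is small. Finally, $\|w'-w\|\le\theta b+\|e\|\le2b$. □

**Proof of Theorem 1(a).** We construct the density of $Y$ given $Z=z$ in the form $\sum_iK_i(y)a_i(z)$. The $K_i$ are triangular probability densities of finitely many widths, with distribution functions $\Lambda_i$. The $a_i\ge0$ are balanced and sum to one.

Any such density is bounded and Lipschitz in $y$. It is balanced in $z$ for each $y$, so $E\{\mathbf H(Z)\mid Y\}=0$. It remains to bound the density below at $y=g(z)$ and to arrange that $\sum_i\Lambda_i\{g(z)\}a_i(z)=\tau$.

*Step 1.* For each integer $l$, pair $K_l(y)=(1-|y-l|)_+$ with the completion of $I(|g-l|\le1)$. The indicators sum to at most three, so by Lemma A.2 the completions have a bounded sum. Since $\sum_lK_l\equiv1$, these pairs contribute at least one to the density at $y=g(z)$.

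*Step 2.* Let $\mathcal C$ be the convex cone generated by the vectors $E[a(Z)\Lambda\{g(Z)\}\mathbf H(Z)]$, where $a\ge0$ is balanced and $\Lambda$ is a triangular distribution function. We claim that $\mathcal C=\mathbb R^D$.

If not, some nonzero $P=\theta^T\mathbf H$ has $E\{a\Lambda(g)P\}\ge0$ for all such $a$ and $\Lambda$. Let $Z_\nu$ have a finitely supported law $\nu\in\mathcal N_D$, and let $Z'\sim N(0,1)$ be independent of it. For $0<\epsilon<1$, the law of $(1-\epsilon^2)^{1/2}Z_\nu+\epsilon Z'$ lies in $\mathcal N_D$ and has a bounded density with respect to $N(0,1)$. That density is an allowed choice of $a$.

Letting $\epsilon\to0$ gives $E_\nu\{\Lambda(g)P\}\ge0$. Letting the triangular density concentrate just above $y$ then gives (4). So $P$ is a certificate of order $D$, which contradicts $D<k(g)$.

By the claim, we can add finitely many pairs to those of Step 1 so that $A(z)=\sum_i\Lambda_i\{g(z)\}a_i(z)$ is balanced. The total $S=\sum_ia_i$ is bounded and balanced. Multiply all the $a_i$ by one positive constant so that $S\le\min(\tau,1-\tau)/2$.

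*Step 3.* The functions $e_-=\tau-A$ and $e_+=1-\tau-(S-A)$ are balanced, bounded, and bounded away from zero. We write each as a countable sum of nonnegative, balanced, compactly supported pieces.

Let $e$ be either function. For integers $l\ge L$, take the completion of $e\,I(l\le|z|<l+1)$. The completing terms sum to at most $CE\{\|\mathbf H(Z)\|I(|Z|\ge L)\}$, which is below $\inf e$ for large $L>L_0$. What remains of $e$ is then nonnegative, balanced and supported in $[-L,L]$. It forms the last piece.

Pair each piece of $e_-$ with a translate of $K_0$ lying entirely below the values of $g$ on the support of that piece. Pair each piece of $e_+$ with a translate lying entirely above them. The total weight is now $S+e_-+e_+=1$, and the mass below $g(z)$ is $A+e_-=\tau$. Finally, take $\bar F(t)=P(|\varepsilon|>t)$. □

**Proof of Theorem 1(b).** Suppose that (3) holds.

*Case $r=0$.* Then $V=Z$, and the law $\nu_y$ of $Z$ given $Y=y$ belongs to $\mathcal N_D$ for almost every $y$. For a certificate $P$, the quantile restriction gives

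$$
0=\tau EP(Z)=E[P(Z)I\{Y<g(Z)\}]=\int E_{\nu_y}\{PI(g>y)\}f_Y(y)\,dy .
$$

The integrand is nonnegative by (4).

Let $y$ be interior to the range of $g$. The density of $Y$ at $y$ given $Z=z$ is at least $\kappa/2$ on the open set $\{z:|g(z)-y|<\kappa^2/2\}$. This set meets both $\{g>y\}$ and $\{g<y\}$, and so does a bounded open subset of it. Hence $f_Y(y)>0$, and Lemma A.1 makes the integrand positive for almost every such $y$. This is a contradiction.

*Case $r\ne0$.* After a reflection, $g$ is monotone and nonconstant on some $(z_1,\infty)$. Choose compact intervals $J_1,J_2\subset(z_1,\infty)$ of positive length whose images under $g$ are disjoint. Let $z_2=\min(J_1\cup J_2)$, so that $z_2>z_1$.

Fix $u$, let $y$ be a $\tau$th quantile of $Y$ given $U=u$, and put $\mu(z)=E\{\psi_\tau(Y-y)\mid U=u,Z=z\}$. By (3) with $j=1$, for almost every $u$ we have $E\{\mu(Z)\ell(Z)\mid U=u\}=0$ for all affine $\ell$.

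By monotonicity we can choose $\ell(z)=a_0+a_1z$, with $a_0^2+a_1^2=1$, so that $\ell\cdot(g-y)\ge0$ on $(z_1,\infty)$. Then $\mu\ell\ge0$ there. By (A.1), $|\mu|\ge c$ on one of $J_1,J_2$. Also $\int_{J_i}|\ell|\ge c$ for $i=1,2$. These constants do not depend on $u$.

The density of $Z$ given $U=u$ is proportional to $\exp[tz-z^2/\{2(1-r^2)\}]$, where $t=ru/(1-r^2)$. Splitting the expectation at $z_1$ gives, for $t\ge0$,

$$
0\ge ce^{tz_2}-Ce^{tz_1}.
$$

This fails for all large $t$, and hence on a set of $u$ of positive probability. □

**Proof of Theorem 2.** We choose the constants in the following order.

1. Take $b_*,c_*,\eta_*,\theta,C_*$ from Lemma A.6, and put $b_0=b_*/\{1+2/(1-\theta)\}$.
2. Apply Lemma A.5 with $\xi=\min(b_0,\alpha)$ to obtain $r_0$ and $\mathcal G_0$.
3. Apply Lemma A.4 with this $r_0$.
4. Take $m=\max(\lceil C_*s\rceil,s_q)$, so that $m\le Cs$.

With probability at least $1-2\delta/3$, Algorithms 1 and 2 give $\|w_0-\beta\|\le b_0$ and the slope condition of Lemma A.6.

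Let $t_1$ be the largest integer with $b_{t_1}\ge C'(s\log p/n)^{1/2}$. It is nonnegative if $C_1$ is large. Put $N_t=\lfloor(1-\theta)\theta^{t_1-t}n/6\rfloor$, so that Algorithm 3 uses at most $n/3$ observations. Then

$$
N_tb_t^2\ge cC'^2\theta^{t-t_1}s\log p .
$$

The failure probabilities in Lemma A.6 therefore sum to at most $C/C'$, which is below $\delta/3$ for large $C'$.

While no step fails, induction gives $\operatorname{dist}(w_t,\mathbb R\beta)\le b_t$ and $\|w_t-\beta\|\le b_0+2\sum_{i<t}b_i\le b_*$. So the lemma applies at every step. Since $\|w_{t_1}\|$ is bounded below and $b_{t_1}\le(C'/\theta)(s\log p/n)^{1/2}$, the error bound follows. The claims about $\widehat{\mathcal M}$ follow because the Euclidean norm bounds each coordinate.

The lists have bounded size and each tensor has at most $p^k$ entries, which gives the running time.

For exhaustive search, let $\mathcal L$ be a net of the $s$-sparse unit vectors, fine enough to contain a vector with correlation above $r_0$. It has at most $(Cp)^s$ members, so Lemma A.5 requires only $n\ge Cs\log p$. Take $m=\lceil C_*s\rceil$ and argue as above. □

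**Proof of Theorem 3.** Use the error law of Theorem 1(a) with $D=k-1$. If $k=1$, use an independent normal error with $\tau$th quantile zero. Taking $c$ small forces $s$ and $p$ to be large.

*The prior.* Form $s$ disjoint blocks of $m=\lfloor p/s\rfloor$ coordinates. Let $\xi$ have one nonzero entry in each block, at a uniform position and with a value uniform on $[-2,-1]\cup[1,2]$, all independently. Set $\beta=\xi/\|\xi\|$.

For independent copies $\beta$ and $\beta'$, let $r=\beta^T\beta'$ and let $N$ count their common nonzero positions. Then $|r|\le4N/s$, and for each integer $L$,

$$
P(N>L)\le(s/m)^L\le(2p^{-1/3})^L\le p^{-L/4}.
$$

Also $(1-|r|)^{-1}\le2/(1-r^2)\le8s/\operatorname{dist}^2(\xi,\mathbb R\beta')$. Restrict this distance to four nonzero coordinates of $\xi$. Their joint density is bounded on a bounded set, and the inverse squared distance to a line in $\mathbb R^4$ is locally integrable, uniformly over lines. Therefore $E\{(1-|r|)^{-1}\mid N\}\le Cs$.

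*Divergence of mixtures.* Let $P_0$ be the product of the marginal laws of $X$ and $Y$. It does not depend on $\beta$. For each $y$, the likelihood ratio of $P_\beta$ to $P_0$ is a bounded function of $\beta^Tx$, with Hermite expansion

$$
1+\sum_{j\ge k}a_j(y)H_j(\beta^Tx),\qquad a_j(y)=E\{H_j(Z)\mid Y=y\}.
$$

We have $Ea_j^2(Y)\le1$ and $E\{H_i(\beta^TX)H_j(\beta'^TX)\}=r^jI(i=j)$. Let $\mathcal A$ have prior probability $\pi>0$, and let $P_{\mathcal A}$ be the mixture of $P_\beta$ over $\mathcal A$. For $s\ge8L$, splitting according to whether $N\le L$ gives

$$
\chi^2(P_{\mathcal A},P_0)\le E\Big(\frac{|r|^k}{1-|r|}\,\Big|\,\beta,\beta'\in\mathcal A\Big)\le2\Big(\frac{4L}s\Big)^k+\frac{Cs\,p^{-L/4}}{\pi^2}. \tag{A.4}
$$

*One query.* Fix $\phi$, and write $\mu_0=E_0\phi$, $\mu_\beta=E_\beta\phi$ and $\Delta=|\mu_\beta-\mu_0|$. If $\mu_0$ is not a valid answer under $P_\beta$, then

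$$
\operatorname{var}_0(\phi)\le\mu_0(1-\mu_0)\le\mu_\beta(1-\mu_\beta)+\Delta<2n\Delta^2 .
$$

Let $\mathcal A$ consist of those $\beta$ for which $\mu_0$ is invalid and $\mu_\beta-\mu_0$ has a given sign. By the Cauchy–Schwarz inequality, the mean of $\Delta$ over $\mathcal A$ is at most $\{\operatorname{var}_0(\phi)\chi^2(P_{\mathcal A},P_0)\}^{1/2}$. Hence $\chi^2(P_{\mathcal A},P_0)\ge1/(2n)$.

If $n\le(s/4L)^k/8$, then (A.4) gives $\pi^2\le Cns\,p^{-L/4}$. Since $ns\le p^{(k+1)/3}$, we can choose $L$, depending only on $A$ and $k$, so that $2\pi\le p^{-A-1}$.

*All queries.* Let the oracle answer $\mu_0$ whenever that is valid, and $\mu_\beta$ otherwise. For each value of the algorithm's internal randomness, the queries generated by the answers $\mu_0$ do not depend on $\beta$. By a union bound, all these answers are valid with prior probability at least $1-1/p$. Outside an event of probability $1/p$, the output therefore equals one that is independent of $\beta$.

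Both inequalities now follow from $P(j\in\mathcal M_*)\le1/m\le2s/p$ and $E(\beta\beta^T)\preceq(sm)^{-1}I\preceq(2/p)I$. □

**Proof of Proposition 1.**

(i) Up to scale, a certificate of order one is $\pm z$. Take $P=z$; the other sign is symmetric. Under the mean-zero law on two points $z<0<z'$, the covariance in (4) is a positive multiple of $I\{g(z')>y\}-I\{g(z)>y\}$. This gives necessity.

Conversely, the ordering and continuity give $g(z)\le g(0)\le g(z')$ for $z<0<z'$. Then $z[I\{g(z)>y\}-I\{g(0)>y\}]\ge0$ for all $z$, which implies (4).

(ii) Suppose that $k(g)>D$. Take the law of Theorem 1(a), and let $y$ be a $\tau$th quantile of $Y$. There is a nonzero polynomial $Q$ of degree at most $D$ with $Q\cdot(g-y)\ge0$. By (A.1), $E\{\psi_\tau(Y-y)Q(Z)\}>0$. But $E\{Q(Z)\mid Y\}$ is constant and $E\psi_\tau(Y-y)=0$, so the same expectation is zero.

(iii) Suppose that $P$ is a certificate of order $D$. By Fubini's theorem,

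$$
0=E\{P(Z)g(Z)\}=\int E[P(Z)I\{g(Z)>y\}]\,dy .
$$

The integrand is nonnegative by (4). By Lemma A.1 it is positive on the interior of the range of $g$, a contradiction.

(iv) Let $k(g)>D$. For each unit vector $\theta$, some level $y$ and finitely supported $\nu\in\mathcal N_D$ give $\theta^TE_\nu\{\mathbf HI(g>y)\}<0$. By compactness of the sphere, finitely many pairs $(y,\nu)$ serve for all $\theta$.

Raise each $y$ slightly, without changing the indicators, so that it differs from every value of $g$ on the support of $\nu$. The indicators are then the same for every link that is close enough to $g$ at these finitely many points. Such a link has no certificate of order $D$. □
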